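\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fr}{\mathrm{F}}

\title{A short proof of the limit theorems for singular values of\\ lag-$\tau$ sample auto-correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long, Li and Lin found the limiting singular value distribution of the lag-$\tau$ sample auto-correlation matrix of high-dimensional noise, and the almost sure limit of its largest singular value. They deduced both from theorems on auto-covariance matrices whose proofs are long. We prove the two results directly, under the same assumptions and without those theorems. The limiting distribution comes from a contraction estimate for one $2\times2$ matrix. The largest singular value comes from a barrier argument that keeps the inertia of an indefinite matrix fixed. Neither proof uses truncation or combinatorics, and the only estimate we quote from random matrix theory is the standard moment bound for a quadratic form.
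\end{abstract}

\section{Introduction}

In the factor model
\[
\mathbf y_i=\boldsymbol\mu+\mathbf B\mathbf f_i+\bep_i,\qquad i=1,\dots,n,
\]
a $p$-dimensional time series is driven by a few latent factors $\mathbf f_i$ and is observed with white noise $\bep_i$. One estimates the number of factors by counting the large singular values of a lagged sample auto-covariance matrix \citep{LamYao}, or of its scale-free version, the auto-correlation matrix. This requires knowing what the noise alone produces. With $\bar\bep=n^{-1}\sum_i\bep_i$ and time indices read modulo $n$, put
\begin{gather*}
\bS_\tau=\frac1{n-1}\sum_{i=1}^n(\bep_i-\bar\bep)(\bep_{i+\tau}-\bar\bep)^t,\\
\bR_\tau=[\diag\bS_0]^{-1/2}\,\bS_\tau\,[\diag\bS_0]^{-1/2},\qquad \bR_\tau^*=\bR_\tau\bR_\tau^t .
\end{gather*}
For fixed $\tau\ge1$ and $p/n\to y\in(0,\infty)$, \citet{LLL} obtained the limiting spectral distribution (LSD) of $\bR^*_\tau$ and the limit of its largest eigenvalue. They compare $\bR_\tau$ with the non-centered auto-covariance matrix and quote the corresponding theorems for that matrix, which contain most of the difficulty. Our purpose is a short proof of both results that includes this part of the work.

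At lag $0$ the LSD is the law of \citet{MP}, for correlation as well as covariance matrices \citep{Jiang}. At positive lags the singular value distribution of the auto-covariance matrix was found by \citet{LPY}. They truncate the entries and expand the resolvent of a non-symmetric product of two dependent Gram matrices. They then need recursions for the traces of this resolvent against all powers of the shift. \citet{WY} gave a second proof by counting graphs, and \citet{BB} treated polynomials in auto-covariance matrices by moments and free probability.

The largest eigenvalue of a sample covariance matrix was determined under a fourth moment condition by \citet{YBK}. For the auto-covariance matrix, \citet{WY} extended their graph count to moments of growing order. For Gaussian data there are also methods based on free probability, such as those of \citet{Male} and, for indefinite quadratic forms, \citet{KMP}. A more elementary approach at lag $0$ is the barrier method of \citet{BSS}. It was applied to random matrices by \citet{SV}, and \citet{CT} refined it to give the sharp limit in probability.

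We write the symmetric dilation of the auto-covariance matrix as $V^tJV$, where $J^2=I$ and $V$ has independent blocks, and work with $J-VV^t/\lambda$. Because $J^2=I$, the deterministic approximation of its inverse is explicit, and both theorems are governed by the function
\begin{equation}\label{Lambda}
\Lambda(s)=\frac ys+\frac s{1-s^2}.
\end{equation}
The inverse function of $\Lambda$ gives the Stieltjes transform of the LSD. The minimum of $\Lambda$ on $(0,1)$ is the limit of the largest singular value.

Several ingredients are borrowed. The removal of the diagonal normalization follows \citet{Jiang} and \citet{LLL}; see also \citet{Heiny}. A linearization of this kind was used for auto-covariance matrices by \citet{BH}. Lemma~\ref{lem:res} uses the leave-one-out method of \citet{SB}, deleting one coordinate series at a time as \citet{LPY} do. The closest precedent for our barrier argument is \citet{CT}, whose regularity shifts correspond to our idle rounds. Moving a spectral parameter so that a resolvent becomes nearly a martingale is an idea found in \citet{vSW}, and variational formulas for spectral edges appear in \citet{Lehner}. What we add is a barrier argument for an indefinite matrix with a $2\times2$ potential, and a domination step that handles centering and almost sure convergence together.

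Section~2 states the results and Section~3 proves them.

\section{Main results}

\subsection{Preliminary}

The empirical spectral distribution (ESD) of a symmetric $p\times p$ matrix gives mass $1/p$ to each eigenvalue. The Stieltjes transform of a measure $F$ is $m(z)=\int(x-z)^{-1}F(dx)$. We write $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. Symmetric matrices are compared in the positive semidefinite order, and a scalar also stands for that multiple of the identity.

Given $N$ and $p$, let $X=(\epsilon_{i,j})_{i\le N,\,j\le p}$ have columns $x_1,\dots,x_p$. Set
\[
V_j=\frac1{\sqrt N}\begin{pmatrix}x_j&0\\0&x_j\end{pmatrix}\in\mathbb R^{2N\times2},\qquad
V=(V_1,\dots,V_p),\qquad
K^\sharp=\begin{pmatrix}0&K\\K^t&0\end{pmatrix}.
\]
For a real $N\times N$ matrix $K$, a permutation of coordinates turns $V^tK^\sharp V$ into $(X^tKX/N)^\sharp$. Its eigenvalues are therefore plus and minus the singular values of $X^tKX/N$.

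For a matrix $B$ with four $N\times N$ blocks, let
\[
\Phi(B)=\frac1N\begin{pmatrix}\tr B_{11}&\tr B_{12}\\ \tr B_{21}&\tr B_{22}\end{pmatrix}.
\]
The map $\Phi$ preserves order, and $\Phi(I)=I$. The entries of $\Phi(B)$ are the numbers $N^{-1}\tr(EB)$, where $E$ runs over the four \emph{block units}, the matrices with one block $I_N$ and three zero blocks.

Finally, let $U_N$ be the cyclic shift $(U_Nv)_i=v_{i+\tau}$ on $\mathbb R^N$. For $N>\tau\ge1$ it is orthogonal with trace zero, so
\begin{equation}\label{shift}
(U_N^\sharp)^2=I,\qquad \Phi(U_N^\sharp)=0 .
\end{equation}

\subsection{Limiting spectral distribution}

\begin{itemize}
\item \textbf{Assumption (A).} We have $\bep_i=(\epsilon_{i,1},\dots,\epsilon_{i,p})^t$, where $(\epsilon_{i,j})_{i,j\ge1}$ are independent real random variables with $\EE\epsilon_{i,j}=0$, $\EE\epsilon_{i,j}^2=1$ and $\EE|\epsilon_{i,j}|^{4+\delta}\le M$, for some constants $\delta,M>0$.
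\item \textbf{Assumption (B).} As $n\to\infty$, $p/n\to y\in(0,\infty)$.
\end{itemize}
This is the setting of \citet{LLL}, with the independence of the components, which is part of their model, written out. The entries need not be identically distributed. Without loss of generality $\delta\le4$. Put
\[
a=\tfrac18\bigl(-1+20y+8y^2-(1+8y)^{3/2}\bigr),\qquad
b=\tfrac18\bigl(-1+20y+8y^2+(1+8y)^{3/2}\bigr).
\]
These are the roots of $4u^2-(8y^2+20y-1)u+4y(y-1)^3$. We have $b>0$, and $a$ has the sign of $y-1$.

\begin{theorem}[\citealp{LLL}, Theorem 2.1]\label{thm:lsd}
Assume (A) and (B), and fix $\tau\ge1$. Almost surely the ESD of $\bR_\tau^*$ converges weakly to a non-random probability measure $F$, whose Stieltjes transform satisfies
\begin{equation}\label{cubic}
z^2y^2m^3+zy(y-1)m^2-zm-1=0,\qquad z\in\mathbb C\setminus\mathbb R .
\end{equation}
The measure $F$ consists of a mass $\max(1-1/y,0)$ at the origin and the positive density
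\begin{equation}\label{density}
f(u)=\frac1{y\pi u}\Bigl\{\frac{\psi(u)^2}{48}-u-\frac{(y-1)^2}3\Bigr\}^{1/2},\qquad \max(a,0)<u<b,
\end{equation}
where, with real cube roots,
\begin{align*}
\psi(u)&=\frac{2^{4/3}\bigl(3u+(y-1)^2\bigr)}{d(u)^{1/3}}+2^{2/3}d(u)^{1/3},\\
d(u)&=-2(y-1)^3+9(1+2y)u+3\sqrt3\,\sqrt{4u(u-a)(b-u)} .
\end{align*}
\end{theorem}

\begin{remark}
In \citet{LLL} the expression in braces is written as $-u-\frac53(y-1)^2+\frac13(y-1)\psi+\frac1{48}(\psi-8(y-1))^2$. Expanding the square gives \eqref{density}.
\end{remark}

\subsection{Limiting behaviour of the largest eigenvalue}

\begin{theorem}[\citealp{LLL}, Theorem 2.2]\label{thm:edge}
Assume (A) and (B), and fix $\tau\ge1$. Then $\lambda_{\max}(\bR_\tau^*)\to b$ almost surely.
\end{theorem}

\begin{remark}
Centering subtracts $\bar\bep\bar\bep^t$ from the auto-covariance matrix. The norm of this term has mean $p/n$, so it cannot be discarded in Theorem~\ref{thm:edge}. We bound the centered matrix itself.
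\end{remark}

\subsection{Comparison with sample correlation matrix}

Theorem~\ref{thm:edge} rests on the following bound, proved in Section~\ref{sec:edge}, which covers lag $0$ as well.

\begin{proposition}\label{prop}
Assume (A). Let $y>0$, $\theta\ge0$, $0<s<1$ and
\[
\lambda>\frac ys+\frac{s+\theta}{1-s^2}.
\]
If $p\le yN$ and $J$ is a non-random real symmetric $2N\times2N$ matrix with $J^2=I$ and $\Phi(J)\le\theta$, then
\[
\PP\bigl(\lambda_{\max}(V^tJV)\ge\lambda\bigr)\le CN^{-\delta/4},
\]
where $C$ depends only on $y,\theta,s,\lambda,\delta,M$.
\end{proposition}

At lag $0$ one takes $J=I_N^\sharp$ and $\theta=1$. The best threshold is then $\min_s\{y/s+1/(1-s)\}=(1+\sqrt y)^2$, the limit found by \citet{Jiang} for $\lambda_{\max}(\bR_0)$. At a positive lag, \eqref{shift} allows $\theta=0$ and the threshold is $\min_s\Lambda(s)$. Thus the two limits differ because the shift has trace zero and the identity does not.

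\section{Proofs}

Put $q=2+\delta/2$. Constants $C$ do not depend on $n$, $N$, $p$ or $j$. We use the following inequality \citep[Lemma B.26]{BS}. If $x$ has independent real entries with mean $0$, variance $1$ and $\EE|x_i|^{2q}\le M$, then for every non-random complex matrix $B$,
\begin{equation}\label{qf}
\|x^tBx-\tr B\|_{L^q}\le C_{q,M}\|B\|_\Fr .
\end{equation}
Applied to each block of a $2N\times2N$ matrix $B$, it gives
\begin{equation}\label{qf2}
\|V_j^tBV_j-\Phi(B)\|_{L^q}\le C\|B\|_\Fr/N .
\end{equation}
When $B$ is random and independent of $V_j$, we apply this conditionally on $B$.

\subsection{Normalization and centering}

\begin{lemma}\label{lem:diag}
Almost surely $\|\diag\bS_0-I\|\to0$. Hence the ordered singular values satisfy $\sigma_i(\bR_\tau)=(1+o(1))\,\sigma_i(\bS_\tau)$, uniformly in $i$.
\end{lemma}

\begin{proof}
The quantity $v_{n,j}=(n-1)(\bS_0)_{jj}=\min_\mu\sum_{i\le n}(\epsilon_{i,j}-\mu)^2$ is nondecreasing in $n$. It is also the quadratic form of a projection of rank $n-1$. For $0<\eta<1$, \eqref{qf} and Markov's inequality give
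\[
\PP\Bigl(\max_{j\le3yN}|v_{N,j}-(N-1)|>\eta N\Bigr)\le CN^{1-q/2}=CN^{-\delta/4}.
\]
This is summable along $N_l=\lfloor(1+\eta)^l\rfloor$. Apply the Borel--Cantelli lemma, use monotonicity for $N_{l-1}<n\le N_l$, and let $\eta\to0$. The second claim follows from $\sigma_i(DBD)\le\|D\|^2\sigma_i(B)$ with $D=[\diag\bS_0]^{\pm1/2}$.
\end{proof}

With $N=n$ and $\mathbf 1=(1,\dots,1)^t$, we have
\begin{equation}\label{center}
(n-1)\bS_\tau=X^t\bigl(U_n-n^{-1}\mathbf 1\mathbf 1^t\bigr)X .
\end{equation}
By interlacing, a perturbation of rank one changes the distribution function of the singular values by at most $1/p$. So in Theorem~\ref{thm:lsd} we may replace $\bR_\tau$ by $\tilde\bS=X^tU_nX/n$.

\subsection{Proof of Theorem \ref{thm:lsd}}

Let $m_n$ be the Stieltjes transform of the ESD of $\tilde\bS\tilde\bS^t$.

\begin{lemma}\label{lem:res}
Let $s\ne0$ be purely imaginary and so small that $4(1+y)|s|<1$ and $\lambda=\Lambda(s)$ satisfies $|\lambda|\ge1$. Then $-y\lambda\,m_n(\lambda^2)\to s$ almost surely.
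\end{lemma}

\begin{proof}
Take $N=n$, $J=U_n^\sharp$ and $H=V^tJV$. Since $\lambda$ is purely imaginary, $\|(\lambda-H)^{-1}\|\le1$. Define
\[
G=(J-VV^t/\lambda)^{-1}=J+JV(\lambda-H)^{-1}V^tJ,\qquad
\Gamma=(J-s)^{-1}=\frac{J+s}{1-s^2},
\]
where the first identity is Woodbury's. Then $\|\Gamma\|\le1$, and $\Phi(\Gamma)=\lambda-y/s$ by \eqref{shift}. Define $G_j$ like $G$ with $V_j$ omitted, and let $Q_j$ be the $j$th diagonal $2\times2$ block of $(\lambda-H)^{-1}$. We have
\begin{equation}\label{schur}
\|Q_j\|\le1,\qquad Q_j=(\lambda-V_j^tG_jV_j)^{-1},\qquad GV_j/\lambda=G_jV_jQ_j .
\end{equation}
The second relation is the Schur complement formula. The third follows from it on multiplying by $G^{-1}=G_j^{-1}-V_jV_j^t/\lambda$.

\emph{Error terms.} Call a term \emph{negligible} if its $L^q$ norm is $O(n^{-1/2})$, uniformly in $j$. Averages of negligible terms are negligible, and they tend to $0$ almost surely because $q>2$. By \eqref{qf}, $n^{-1}\tr VV^t-2p/n$ is negligible. Also $\|x_j^tx_k\|_{L^q}$ is $O(n)$ for $j=k$, and is $O(\sqrt n)$ for $j\ne k$ by \eqref{qf} for the stacked vector $(x_j,x_k)$. So $\|VV^t\|_\Fr^2=2n^{-2}\sum_{j,k}(x_j^tx_k)^2$ is $O(n)$ in $L^{q/2}$. H\"older's inequality for Schatten norms, applied to the formula for $G$, now gives
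\begin{gather}
n^{-1}\|G\|_1\le2+n^{-1}\tr VV^t\to2(1+y)\quad\text{a.s.},\label{tracenorm}\\
\max(\|G\|_\Fr,\|G_j\|_\Fr)\le\sqrt{2n}+\|VV^t\|_\Fr=O(\sqrt n)\quad\text{in }L^q.\notag
\end{gather}
Since $G-G_j$ has rank at most two, $\|G-G_j\|_1$ is also $O(\sqrt n)$ in $L^q$. Together with \eqref{qf2}, this shows that for non-random $B$ with $\|B\|\le1$,
\begin{equation}\label{negl}
V_j^tBG_jV_j-\Phi(BG)\quad\text{is negligible.}
\end{equation}

\emph{Contraction.} Put $Q=n^{-1}\sum_jQ_j$ and $\Delta=\Phi(G-\Gamma)$. Sum the identity $I=Q_j(\lambda-V_j^tG_jV_j)$ over $j$ and divide by $n$. By \eqref{negl}, almost surely $y=Q(y/s-\Delta)+o(1)$, that is,
\begin{equation}\label{first}
Q-s=(s/y)\,Q\Delta+o(1).
\end{equation}
Next, $G-\Gamma=G(VV^t/\lambda-s)\Gamma$. For each block unit $E$, \eqref{schur} and \eqref{negl} give, almost surely,
\begin{align}
\frac1n\tr\bigl(E(G-\Gamma)\bigr)&=\frac1n\sum_j\tr\bigl(V_j^t\,\Gamma EG_jV_jQ_j\bigr)-s\tr\Phi(\Gamma EG)\notag\\
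&=\tr\bigl(\Phi(\Gamma EG)(Q-s)\bigr)+o(1).\label{second}
\end{align}
The left sides are the four entries of $\Delta$, and the last trace has modulus at most $n^{-1}\|G\|_1\|Q-s\|$.

Let $\rho=\limsup\|Q-s\|$, which is finite because $\|Q\|\le p/n$. By \eqref{tracenorm} and \eqref{second}, $\limsup\|\Delta\|\le4(1+y)\rho$. Then \eqref{first} gives $\rho\le4(1+y)|s|\rho$, so $\rho=0$. Finally,
$\tr Q=n^{-1}\tr(\lambda-H)^{-1}=-2(p/n)\lambda\,m_n(\lambda^2)$.
\end{proof}

In the variable $w=yzm$, equation \eqref{cubic} reads $P_z(w)=0$, where
\[
P_z(w)=w^3+(y-1)w^2-z(w+y).
\]
Direct expansion gives the discriminant of this cubic and its link with $\Lambda$:
\begin{equation}\label{alg}
\operatorname{disc}P_z=4z(z-a)(z-b),\qquad
P_{\lambda^2}(-\lambda s)=\lambda^2s(1-s^2)\bigl(\lambda-\Lambda(s)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lsd}]
\emph{Convergence.} Almost surely Lemma~\ref{lem:res} holds for all small nonzero $s\in\mathrm i\mathbb Q$ at once. Fix such an outcome, and let $F$ be any vague subsequential limit of the ESDs, with transform $m$. Then $-y\lambda\,m(\lambda^2)=s$ for these $s$ and $\lambda=\Lambda(s)$. The points $\lambda^2$ accumulate in $(-\infty,0)$, so these values determine $m$. Hence $F$ is unique and non-random. Its mass is $\lim_{z\to-\infty}(-zm(z))=\lim_{s\to0}s\Lambda(s)/y=1$, so the convergence is weak. By \eqref{alg}, equation \eqref{cubic} holds at the points $\lambda^2$, and by analyticity it holds on $\mathbb C\setminus[0,\infty)$.

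\emph{The density.} Let $\Im z>0$ and $w=yzm(z)$. Then $w+y=y\int x(x-z)^{-1}F(dx)$, so $\Im w\ge0$. Also $w\ne0$, and $w\ne-y$ because $P_z(-y)=-y^2$. We may therefore write the cubic as
\[
\frac1{ym}=w-1+\frac y{w+y}.
\]
The left side has negative imaginary part, which forces
\begin{equation}\label{disc}
|w+y|<\sqrt y .
\end{equation}
In particular $w$ is bounded. So the boundary value $w(u+\mathrm i0)$ exists for almost every $u$ and is a root of $P_u$, and by Stieltjes inversion $F$ has the density $\Im w(u+\mathrm i0)/(y\pi u)$ on $(0,\infty)$.

For $u>0$ outside $(a,b)$, all roots of $P_u$ are real by \eqref{alg}, and the density vanishes. For $u>0$ inside $(a,b)$, there is one real root $r$ and a pair with imaginary parts $\pm\beta$, where $\beta>0$. As $P_u(0)<0$, we have $r>0$. Then $r^2(r+y-1)=u(r+y)>0$, so $r+y>\max(1,y)\ge\sqrt y$. Thus \eqref{disc} excludes $r$, and the density is $\beta/(y\pi u)$. The substitution $w=t-(y-1)/3$ turns $P_u$ into
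\[
t^3-\Bigl(u+\frac{(y-1)^2}3\Bigr)t+\frac{2(y-1)^3-9(1+2y)u}{27}.
\]
By Cardano's formula its real root is $t_0=\psi(u)/6$. The others are $-t_0/2\pm\mathrm i\beta$, and the linear coefficient gives $\beta^2=3t_0^2/4-u-(y-1)^2/3$. This is \eqref{density}.

\emph{The atom.} As $v\downarrow0$, $w(\mathrm iv)\to-yF(\{0\})$. This limit is a root of $P_0$, so it is $0$ or $1-y$. If $y\le1$, then $F(\{0\})\ge0$ forces $F(\{0\})=0$. If $y>1$, then \eqref{disc} excludes $0$, and $F(\{0\})=1-1/y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}\label{sec:edge}

We first prove Proposition~\ref{prop}. Let $J$ and $\lambda>0$ be as in its statement. Call a real symmetric matrix $A$ \emph{admissible} if $A\le J$ and $A$ has as many positive eigenvalues as $J$. Monotonicity of eigenvalues has two consequences. The remaining eigenvalues of an admissible $A$ are at most $-1$, so $A$ is invertible and $A^{-1}\ge-1$. Also, every matrix between an admissible $A$ and $J$ is admissible.

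\begin{lemma}\label{lem:step}
Let $A$ be admissible.
\begin{enumerate}
\item[(i)] If $h>0$ and $A+h\le J$, then $G=(A+h)^{-1}$ satisfies $G\le A^{-1}-\frac h{1+h}G^2$.
\item[(ii)] For a real matrix $Z$ with $2N$ rows, $A-ZZ^t/\lambda$ is admissible if and only if $Z^tA^{-1}Z<\lambda$. In that case its inverse is $A^{-1}+A^{-1}Z(\lambda-Z^tA^{-1}Z)^{-1}Z^tA^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each eigenvalue $\alpha$ of $A$ has $\alpha>0$ or $\alpha+h\le-1$. In both cases $(\alpha+h)/\alpha\ge1/(1+h)$, so
\[
\frac1\alpha-\frac1{\alpha+h}=\frac{\alpha+h}\alpha\cdot\frac h{(\alpha+h)^2}\ge\frac h{1+h}\cdot\frac1{(\alpha+h)^2}.
\]
(ii) Let $\nu$ count positive eigenvalues, and let $Z$ have $k$ columns. The two Schur complements of $\left(\begin{smallmatrix}A&Z\\Z^t&\lambda\end{smallmatrix}\right)$ give
$\nu(A)+\nu(\lambda-Z^tA^{-1}Z)=k+\nu(A-ZZ^t/\lambda)$.
This proves the equivalence. The formula is Woodbury's identity.
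\end{proof}

By (ii) with $A=J$, the bound $V^tJV<\lambda$ says exactly that $J-VV^t/\lambda$ is admissible. To reach this matrix we start from $J-s$ and subtract the terms $V_kV_k^t/\lambda$ one at a time. Meanwhile we give back the shift $s$ in small steps, which offset the average growth of the inverse.

\begin{proof}[Proof of Proposition \ref{prop}]
Put $g=(s+\theta)/(1-s^2)$. Choose $\eta>0$ so small that $c=1/(\lambda-g-2\eta)$ lies in $(0,s/y)$. We may assume that $N$ is large. Define $h$ by $h/(1+h)=c/N$, and let $T=\lfloor s/h\rfloor$. Since $T/N\to s/c>y$, we have $T-p\ge\gamma N$ for a constant $\gamma>0$. Fix a constant $L>2(1+g+\eta)/(c\gamma)$.

\emph{The procedure.} Start from $A=J-s$. This matrix is admissible, and $\Phi(A^{-1})=\Phi(J+s)/(1-s^2)\le g$. A round consists of two steps.
\begin{enumerate}
\item Replace $A$ by $A+h$, and put $G=A^{-1}$.
\item If $\tr G^2>LN$, do nothing more and call the round \emph{idle}. Otherwise take the first unused block $V_k$, record $G_k=G$, and replace $A$ by $A-V_kV_k^t/\lambda$.
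\end{enumerate}
Stop as soon as $V_p$ has been used, or $T$ rounds have been completed, or $A$ is not admissible. Since $Th\le s$, we always have $A\le J$, so step 1 preserves admissibility. Put $G_k=0$ if $V_k$ is never used. Then $G_k$ is a function of $V_1,\dots,V_{k-1}$, and $\|G_k\|_\Fr^2\le LN$.

\emph{The good event.} Since $\EE V_jV_j^t=I/N$, the symmetric $2\times2$ matrices
\[
Y_k=c\sum_{j\le k}\Phi\bigl(G_j(V_jV_j^t-I/N)G_j\bigr),\qquad Y_0=0,
\]
form a martingale. We claim that, with probability at least $1-CN^{-\delta/4}$,
\begin{equation}\label{good}
V_k^tG_kV_k\le\Phi(G_k)+\eta\quad\text{and}\quad Y_k\le\eta\qquad\text{for all }k\le p .
\end{equation}
By \eqref{qf2} and a union bound, the first condition fails with probability at most $CpN^{-q/2}\le CN^{-\delta/4}$. The entries of $Y_k-Y_{k-1}$ are $(c/N)\tr\bigl(V_k^tBV_k-\Phi(B)\bigr)$, where $B=G_kEG_k$ and $E$ is a block unit. As $\|B\|_\Fr\le LN$, \eqref{qf2} shows that they are $O(1/N)$ in $L^2$. Hence $\EE\|Y_p\|_\Fr^2\le C/N$. By Doob's maximal inequality the second condition fails with probability at most $C/N$. This proves the claim.

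\emph{The induction.} Assume \eqref{good}. We show that after every round $A$ is admissible and
\begin{equation}\label{inv}
\Phi(A^{-1})\le g+Y_k-\frac cN\sum_{\text{idle rounds so far}}\Phi(G^2),
\end{equation}
where $k$ is the number of blocks used so far. This holds at the start. Suppose it holds for the matrix $A_0$ with which a round begins. Lemma~\ref{lem:step}(i) gives
\[
G\le A_0^{-1}-(c/N)G^2,
\]
which settles an idle round. If the round uses $V_k$, then $\Phi(G)\le\Phi(A_0^{-1})\le g+\eta$, and so $V_k^tGV_k\le g+2\eta=\lambda-1/c$. By Lemma~\ref{lem:step}(ii) the new $A$ is admissible, and
\[
A^{-1}\le G+c\,GV_kV_k^tG\le A_0^{-1}+c\,G(V_kV_k^t-I/N)G .
\]
Applying $\Phi$ gives \eqref{inv}.

\emph{Conclusion.} Let $\ell$ be the total number of idle rounds. Taking the trace in \eqref{inv} and using $A^{-1}\ge-1$, we get $-2\le2(g+\eta)-cL\ell/N$. Thus $\ell<\gamma N\le T-p$, and all $p$ blocks are used. The final matrix is admissible and satisfies $A\le J-VV^t/\lambda\le J$. So $J-VV^t/\lambda$ is admissible, which means that $V^tJV<\lambda$.
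\end{proof}

The probability in Proposition~\ref{prop} is summable along geometric sequences. It remains to find one $J$ that dominates the centered shifts for all sample sizes between two terms of such a sequence.

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Theorem~\ref{thm:lsd} gives $\liminf\lambda_{\max}(\bR_\tau^*)\ge b$ almost surely. Let $\lambda_*=\Lambda(s_*)$ be the minimum of $\Lambda$ on $(0,1)$. Since $\Lambda'(s_*)=0$, the second identity in \eqref{alg} shows that $P_{\lambda_*^2}$ has a multiple root. The first then gives $\lambda_*^2\in\{a,b\}$, so $\lambda_*^2\le b$. By Lemma~\ref{lem:diag} it suffices to prove that $\limsup\|\bS_\tau\|\le\lambda_*$ almost surely.

Fix $0<\eta<1$, and let $N=N_l=\lfloor(1+\eta)^l\rfloor$ with $l$ large. Consider all $n$ with $N_{l-1}<n\le N$; they satisfy $n\ge N/(1+\eta)\ge(1-\eta)N$. Let $K_n$ be $U_n-n^{-1}\mathbf 1\mathbf 1^t=U_n(I-n^{-1}\mathbf 1\mathbf 1^t)$, padded with zeros to size $N\times N$. Then $\|K_n\|\le1$, and by \eqref{center},
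\begin{equation}\label{norm}
\|\bS_\tau\|=\frac N{n-1}\,\lambda_{\max}(V^tK_n^\sharp V).
\end{equation}

Let $\mathcal V$ be the space of vectors in $\mathbb R^N$ that have sum zero and are supported in $\{i:\tau<i\le(1-\eta)N-\tau\}$. On $\mathcal V$ we have $K_n=U_N$ and $K_n^t=U_N^t$. The space
\[
\mathcal W=(\mathcal V\oplus\mathcal V)\cap U_N^\sharp(\mathcal V\oplus\mathcal V)
\]
is invariant under the involution $U_N^\sharp$, and its codimension is at most $4(\eta N+2\tau+2)\le5\eta N$. Let $J$ equal $U_N^\sharp$ on $\mathcal W$ and the identity on $\mathcal W^\perp$. Then $J$ is symmetric and $J^2=I$. The matrix $J-U_N^\sharp$ is positive semidefinite with trace at most $10\eta N$, so $\Phi(J)\le10\eta$ by \eqref{shift}.

Each $K_n^\sharp$ is symmetric and agrees with $J$ on $\mathcal W$. It therefore preserves $\mathcal W$ and $\mathcal W^\perp$, and since its norm is at most one, $K_n^\sharp\le J$. So the right side of \eqref{norm} can only increase if we replace $K_n^\sharp$ by $J$ and enlarge $V$ to $\lfloor(y+\eta)N\rfloor\ge p$ blocks. The resulting matrix $V^tJV$ depends on $l$ but not on $n$. Proposition~\ref{prop}, with $y+\eta$ in place of $y$ and $\theta=10\eta$, and the Borel--Cantelli lemma along $N_l$ now give
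\[
\limsup_{n\to\infty}\|\bS_\tau\|\le(1+\eta)\Bigl(\frac{y+\eta}{s_*}+\frac{s_*+10\eta}{1-s_*^2}\Bigr)\quad\text{a.s.}
\]
As $\eta\to0$ the right side tends to $\lambda_*$.
\end{proof}

\end{document}
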